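# Bounding the Training Length and the Memory of Auxiliary Channels for Quantum Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown channel with classical input and output and a $d$-dimensional quantum memory, used with i.i.d. inputs over fixed finite alphabets. Cao and Vontobel bound its information rate from below by fitting an auxiliary quantum-state channel to input/output data. We ask what it costs to bring this bound within $\varepsilon$ of the information rate.

Let $B=d^2\min\{1/\varepsilon,d^2\}$. For large $d$ and $\varepsilon\le c/\log d$, we construct binary channels with mixing time $O(\log d)$ on which, for uniform inputs, every method needs $\log\hat d+\varepsilon n\ge cB/\log^4d$. Here $n$ is the training length and $\hat d$ is the auxiliary memory dimension.

Both ends of this trade-off are attained up to logarithmic factors, by constructions that are not computationally efficient. One auxiliary channel on $\tilde O(B)$ qubits serves all channels with $d$-dimensional memory without training. For channels with mixing time $\tau$, a training length of $\tilde O(\tau^2B/\varepsilon)$ suffices with $\hat d=d$.

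## I. Introduction

We consider classical communication over a quantum channel with memory, where the input states and the local measurements are fixed. Cao and Vontobel [1] describe such a setup by a *classical-input classical-output quantum-state channel* (CC-QSC). Extending the techniques of [2], [3] for finite-state-machine channels (FSMCs), they bound its information rate from below using an auxiliary CC-QSC. Bounds of this type are the rates associated with mismatched decoding [4].

The auxiliary channel in [1] is fitted to a training sequence, so no model of the true channel is required. This leaves open how long the sequence must be, and whether a larger auxiliary channel can make up for a shorter sequence. A CC-QSC with $d$-dimensional memory has on the order of $d^4$ parameters, which suggests a training length of $d^4/\varepsilon$ for a rate loss of $\varepsilon$.

In this paper, we show that the relevant quantity is instead
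$$B\triangleq d^2\min\{1/\varepsilon,\,d^2\}.$$
For fixed alphabets and a fixed i.i.d. input process, our results are as follows.

- **Lower bound (Theorem 14).** Let $d$ be large and $\varepsilon\le c/\log d$. For binary channels with uniform inputs and mixing time $O(\log d)$, any method that uses $n$ training symbols and auxiliary memory dimension $\hat d$ needs
$$\log\hat d+\varepsilon n\ge cB/\log^4d .$$
The training inputs may be chosen adaptively.
- **No training (Theorem 9).** One auxiliary channel with $\log\hat d=\tilde O(B)$ has loss at most $\varepsilon$ for every CC-QSC with $d$-dimensional memory. No mixing assumption is needed.
- **Small auxiliary memory (Theorem 11).** If the mixing time is at most $\tau$, then $\hat d=d$ and $n=\tilde O(\tau^2B/\varepsilon)$ suffice.

In the setting of the lower bound, the optimal training length for $\hat d=d$ is therefore $\min\{d^2/\varepsilon^2,d^4/\varepsilon\}$, up to logarithmic factors. Enlarging the auxiliary memory does not change this order until the memory has about $B$ qubits, at which point training becomes unnecessary. We also find that the minimax redundancy of $N\ge d^2$ uses of a binary CC-QSC is $\min\{d\sqrt N,d^4\}$, again up to logarithmic factors (Corollary 15).

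The upper bounds rest on one structural fact. The law of $L$ consecutive channel uses can be recovered, to constant accuracy, from the initial state and $\tilde O(L)$ Gaussian linear combinations of the Kraus operators. This is only polylogarithmically many combinations per use, whatever the Kraus rank. It is possible because a time-invariant channel lets all $L$ uses share one pool of samples. The main work is to control the dependence that this sharing creates.

The paper is organized in the following way. Section II reviews CC-QSCs and states the problem. Section III proves the structural fact, and Section IV uses it to construct auxiliary channels. Section V presents the example behind the lower bound. Section VI concludes.

### A. Further references

Juba [5] showed, by discretizing the parameters, that finite-state quantum sources can be learned from polynomially many samples. For CC-QSCs, counting parameters gives $d^4$ in place of $B$. The spectral method of Fanizza *et al.* [6] covers a larger class of models, but its guarantees depend on the singular values of a correlation map. We need no such condition.

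For classical hidden Markov models with $k$ states, Han, Jiang, and Wu [7] obtain redundancy of order $k^2\log N$ for large $N$. The closest precedent we know for our two regimes is online learning of a single $D$-dimensional state under logarithmic loss, with regret upper bounds $O(\sqrt{ND\log D})$ [8] and $O(D^2\log N)$ [9]. There, each likelihood is linear in the unknown state, whereas our block laws have degree $L$ in the unknown channel. Universal decoders for classical channels with memory are studied in [10].

Several ideas in our proofs are borrowed.

- Generating two processes from a common pool of samples follows the method of soft local times [11], [12].
- Revealing variables in random order to remove correlations is the pinning argument of [13], [14].
- We use matrix multiplicative weights [15], minimum-distance selection [16], and a mutual information bound of Haussler and Opper [17].
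- Embedding a hard distribution in a clocked hidden process is familiar from [18].

### B. Notations

- Logarithms are natural unless a base is shown, and $[L]\triangleq\{1,\dots,L\}$.
- The positive constants $c,C$ depend only on the alphabet sizes and may change from line to line. The symbol $\tilde O$ hides polylogarithmic factors.
- $\|\cdot\|_1$ is the $L^1$ norm or the trace norm, without a factor $1/2$.
- Throughout, $d\ge2$ and $0<\varepsilon\le1/2$. The block length $L\ge2$ is a power of two.

We use the following consequence of Hölder's inequality twice:
$$\int\phi^4\le\kappa\Big(\int\phi^2\Big)^2\quad\Longrightarrow\quad\|\phi\|_2\le\sqrt\kappa\,\|\phi\|_1. \tag{1}$$

## II. Review of Quantum-State Channels and Auxiliary-Channel Bounds

Fix finite alphabets $\mathcal X,\mathcal Y$ and an input pmf $Q$. Write $u=(x,y)\in\mathcal U\triangleq\mathcal X\times\mathcal Y$.

**Definition 1.** A *CC-QSC* $W$ of dimension $d$ is a family of completely positive maps $\mathcal N^{y|x}$ on $d\times d$ matrices such that each $\Phi_x\triangleq\sum_y\mathcal N^{y|x}$ preserves the trace [1]. It has *mixing time at most $\tau$* if
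$$\|\Phi_{x_\tau}\circ\cdots\circ\Phi_{x_1}(\rho-\rho')\|_1\le1$$
for all inputs $x_1^\tau$ and all states $\rho,\rho'$. $\square$

The mixing condition is a quantitative form of indecomposability as defined in [1]. Let $\Phi\triangleq\sum_xQ(x)\Phi_x$. Under this condition, $\Phi^\tau$ contracts the trace norm of traceless Hermitian matrices by a factor of two. Hence $\Phi$ has a unique fixed state $\pi$, and $\frac12\|\Phi^{k\tau}(\rho)-\pi\|_1\le2^{-k}$.

With initial state $\rho$, the input/output process has the law
$$P_{W,\rho}(u_1^N)\triangleq\prod_{t=1}^NQ(x_t)\cdot\operatorname{tr}\big(\mathcal N^{y_N|x_N}\circ\cdots\circ\mathcal N^{y_1|x_1}(\rho)\big).$$
Its restriction to words of length $L$ is called the *block law*. Given any past, the future has law $P_{W,\rho'}$ for some state $\rho'$. Put $P^*_W\triangleq P_{W,I/d}$. Since $\rho\le I$,
$$P_{W,\rho}\le d\,P^*_W . \tag{2}$$

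Let $P=P_{W,\rho}$. Let $\hat P$ be the law of an auxiliary CC-QSC $\hat W$ with a specified initial state, and let $\hat V(x_1^N|y_1^N)$ be the conditional law of the inputs under $\hat P$. The lower bound of [1] on $\mathrm I^{(N)}\triangleq\frac1NI(X_1^N;Y_1^N)$ is
$$\underline{\mathrm I}^{(N)}\triangleq\frac1N\,\mathbb E_P\log\frac{\hat V(X_1^N|Y_1^N)}{Q(X_1^N)} .$$
It is taken to be $-\infty$ if $\hat P$ vanishes on a word of positive probability. By the chain rule for relative entropy,
$$\mathrm I^{(N)}-\underline{\mathrm I}^{(N)}=\frac1N\,\mathbb E_P\log\frac{P(X_1^N|Y_1^N)}{\hat V(X_1^N|Y_1^N)}\le\Delta^{(N)}\triangleq\frac1N\,\mathbb E_P\log\frac{P(U_1^N)}{\hat P(U_1^N)}. \tag{3}$$
Here $\Delta^{(N)}$ is the *difference function* of [1], [3]. We call $\limsup_N(\mathrm I^{(N)}-\underline{\mathrm I}^{(N)})$ the *loss* of $\hat W$.

**Definition 2.** A pair $(n,\hat d)$ is *$\varepsilon$-sufficient* for a class of CC-QSCs if there is a procedure with the following properties.

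1. It uses the channel $n$ times consecutively, possibly with randomized and adaptive inputs.
2. It outputs an auxiliary CC-QSC of dimension at most $\hat d$, together with an initial state.
3. For every channel in the class and every initial state, the loss is at most $\varepsilon$ with probability at least $0.9$.

The loss is evaluated on a fresh run of the true channel with i.i.d. inputs from $Q$. $\square$

## III. Block Laws and their Reconstruction from Gaussian Samples

In this section, $\{\mathcal M^u\}_{u\in\mathcal U}$ is any *instrument* on $\mathbb C^d$, that is, a family of completely positive maps whose sum preserves the trace. A CC-QSC gives the instrument $\mathcal M^{(x,y)}=Q(x)\mathcal N^{y|x}$. We fix an initial state $\rho$ and denote the block law by $P$.

### A. A Refined Process

Choose Kraus operators $F^u_1,\dots,F^u_{d^2}$ for each $\mathcal M^u$. Let $\mu$ be the standard complex Gaussian measure on $\mathbb C^m$, where $m=|\mathcal U|d^2$. For $g\in\mathbb C^m$, put
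$$G^u(g)\triangleq\sum_kg_{u,k}F^u_k,\qquad G(g)\triangleq(G^u(g))_{u\in\mathcal U}.$$
Then $\int G^u\omega\,(G^u)^\dagger\,d\mu=\mathcal M^u(\omega)$ for every matrix $\omega$. Consequently,
$$f(u_1^L,g_1^L)\triangleq\operatorname{tr}\big(G_L\cdots G_1\,\rho\,G_1^\dagger\cdots G_L^\dagger\big),\qquad G_t=G^{u_t}(g_t), \tag{4}$$
is a probability density with respect to counting measure and $\mu^{\otimes L}$. Let $(U_t,g_t)_{t\in[L]}$ have this density, so that $U_1^L\sim P$. For $A\subseteq[L]$, write $\mathsf V_A\triangleq(U_t,g_t)_{t\in A}$.

If $\mathcal A$ is a collection of these variables that does not contain $g_t$, let $p_t[\mathcal A]$ be the conditional $\mu$-density of $g_t$ given $\mathcal A$. We regard it as a random element of $L^2(\mu)$, whose norm we denote by $\|\cdot\|$. For example,
$$p_t[\mathsf V_{[t-1]}](g)=\sum_u\operatorname{tr}\big(G^u(g)\rho_{t-1}G^u(g)^\dagger\big), \tag{5}$$
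where $\rho_{t-1}$ is $G_{t-1}\cdots G_1\rho G_1^\dagger\cdots G_{t-1}^\dagger$ normalized to trace one.

**Lemma 3.** *Let $\mathcal D$ be the convex set of functions $g\mapsto g^\dagger\sigma g$, where $\sigma$ is a density matrix.*

1. *Every $p_t[\mathcal A]$ lies in $\mathcal D$. For $p,p'\in\mathcal D$, we have $\int e^{p/2}d\mu\le2$ and $\|p-p'\|^2\le2$.*
2. *If neither $\mathcal A$ nor $\mathcal A'$ contains $g_t$, then*
$$\mathbb E\,\|p_t[\mathcal A,\mathcal A']-p_t[\mathcal A]\|^2\le18\,I(g_t;\mathcal A'\,|\,\mathcal A).$$
3. *For every $t$, we have $I(\mathsf V_{[t]};\mathsf V_{[L]\setminus[t]})\le\log d$.*

*Proof.* The density (4) is a positive semidefinite Hermitian form in $g_t$, and it remains one when other variables are integrated out. Hence $p_t[\mathcal A]\in\mathcal D$.

Under $\mu$, each $p\in\mathcal D$ is a convex combination of unit exponential variables $e_i$. Since $\mathbb E\,e^{e_i/2}=2$, convexity gives $\int e^{p/2}d\mu\le2$. Diagonalizing $\sigma-\sigma'$ gives $p-p'=\sum_i\lambda_i(e_i-1)$ with independent $e_i$. Thus $\|p-p'\|^2=\sum_i\lambda_i^2\le2$, which proves 1).

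Since $\mathbb E(e_i-1)^4=9$, we also have $\int(p-p')^4d\mu\le9\|p-p'\|^4$. By (1) and Pinsker's inequality, $\|p-p'\|^2\le18D(p\|p')$. Averaging proves 2).

Given $\mathsf V_{[t]}$, the remaining variables have the density (4) started from $\rho_t$. This is at most $d$ times the density started from $I/d$, which proves 3). $\square$

### B. Two Orders of Conditioning

We compare two predictions of $g_t$. The first uses the complete past. The second uses the whole word $U_1^L$ and a random subset of the other Gaussian variables. Individually they may be far apart, but their sums over $t$ are close.

Let $R\ge L$ be an integer. Let $\lambda_1,\lambda_2,\dots$ be i.i.d. uniform labels in $[R]$, independent of $\mathsf V_{[L]}$, and put $S_j\triangleq[L]\cap\{\lambda_1,\dots,\lambda_{j-1}\}$. For $S\subseteq[L]$, define
$$\Gamma(S)\triangleq\sum_{t\in[L]\setminus S}\big(p_t[U_1^L,g_S]-p_t[\mathsf V_{[t-1]}]\big).$$

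**Proposition 4.** *With $\nu=1+\log_2L$,*
$$\sum_{j\ge1}\mathbb E\,\|\Gamma(S_j)\|^2\le36\,\nu^2LR\log d .$$

*Proof.* First fix $S$. For a dyadic interval $A\subseteq[L]$, let $A^-$ be the set of times before $A$, and put $\mathsf O_A\triangleq(U_A,g_{A\cap S})$. For $t\in A\setminus S$, define
$$p_t^A\triangleq p_t[\mathsf V_{A^-},\mathsf O_A].$$
If $|A|\ge2$, let $A(t)$ be the half of $A$ containing $t$, and put
$$\Gamma_A(S)\triangleq\sum_{t\in A\setminus S}\big(p_t^A-p_t^{A(t)}\big).$$
For a singleton, put $\Gamma_{\{t\}}(S)\triangleq p_t^{\{t\}}-p_t[\mathsf V_{[t-1]}]$ if $t\notin S$, and zero otherwise. Telescoping gives $\Gamma(S)=\sum_A\Gamma_A(S)$.

The variable $\Gamma_A(S)$ is a function of $\mathsf V_{A^-\cup A}$. By the tower property, its conditional mean given $\mathsf V_{A^-}$ is zero. Terms belonging to distinct intervals of equal length are therefore orthogonal. There are $\nu$ lengths, so
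$$\mathbb E\|\Gamma(S)\|^2\le\nu\sum_A\mathbb E\|\Gamma_A(S)\|^2. \tag{6}$$

Let $A$ have left half $A_1$ and right half $A_2$. Consider the set function
$$\varphi(S)\triangleq I(\mathsf V_{A^-},\mathsf O_{A_1};\mathsf V_{A_2})+I(\mathsf V_{A^-},\mathsf V_{A_1};\mathsf O_{A_2}).$$
By part 3) of Lemma 3, $0\le\varphi\le2\log d$. For $t\in A_1\setminus S$, part 2) gives
$$\mathbb E\|p_t^A-p_t^{A_1}\|^2\le18\,I(g_t;\mathsf V_{A_2}\,|\,\mathsf V_{A^-},\mathsf O_{A_1}).$$
For $t\in A_2\setminus S$, it gives
$$\mathbb E\|p_t^A-p_t^{A_2}\|^2\le18\,I(g_t;\mathsf V_{A_1}\,|\,\mathsf V_{A^-},\mathsf O_{A_1},\mathsf O_{A_2})\le18\,I(g_t;\mathsf V_{A^-},\mathsf V_{A_1}\,|\,\mathsf O_{A_2}).$$
In both cases, the chain rule shows that the last expression equals $18(\varphi(S\cup\{t\})-\varphi(S))$. By Cauchy–Schwarz,
$$\mathbb E\|\Gamma_A(S)\|^2\le18|A|\sum_{t\in A\setminus S}\big(\varphi(S\cup\{t\})-\varphi(S)\big).$$

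Now take $S=S_j$. Each $t\notin S_j$ is added at step $j$ with probability $1/R$. Hence the last sum has expectation $R\,\mathbb E[\varphi(S_{j+1})-\varphi(S_j)]$. Summing over $j$ yields
$$\sum_j\mathbb E\|\Gamma_A(S_j)\|^2\le36|A|R\log d .$$
This bound also holds for singletons, because $\|\Gamma_{\{t\}}\|^2\le2$ and $\sum_j\Pr(t\notin S_j)=R$. Since $\sum_A|A|=\nu L$, the claim follows from (6). $\square$

### C. Reconstruction from a Pool of Samples

**Proposition 5.** *For every $\delta\in(0,1)$, there are an integer $J\le C_\delta L\log^4(dL)$ and a measurable real function $w$, neither depending on the instrument or on $\rho$, such that*
$$\mathbb E\,\big\|w\big(\,\cdot\,;\rho,G(\xi_1),\dots,G(\xi_J)\big)-P\big\|_1\le\delta$$
*for i.i.d. $\xi_1,\dots,\xi_J\sim\mu$. The constant $C_\delta$ depends only on $\delta$.*

*Proof.* Put $R=KL$, where the integer $K\ge4$ is chosen below. Draw $\mathsf V_{[L]}$ and the labels $\lambda_1,\dots,\lambda_J$. Call slot $j$ *occupied* if $\lambda_j\in[L]\setminus S_j$, and in that case set $\xi_j=g_{\lambda_j}$. Otherwise call it *free*. Given the earlier labels, slot $j$ is free with probability
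$$\alpha_j=1-(L-|S_j|)/R\ge3/4.$$
The functions
$$b_j\triangleq1-\frac1R\sum_{t\in[L]\setminus S_j}p_t[\mathsf V_{[t-1]}],\qquad b'_j\triangleq1-\frac1R\sum_{t\in[L]\setminus S_j}p_t[U_1^L,g_{S_j}]$$
both have $\mu$-integral $\alpha_j$. Given $\mathsf V_{[L]}$ and the labels, assign to the free slots the product of the densities $b_j/\alpha_j$. These may be negative, so this defines a signed measure $\mathbb M$. Define $\mathbb M'$ in the same way from the $b'_j$.

*Step 1: under $\mathbb M'$, the marginal of $(U_1^L,\xi_1^J)$ is $P\otimes\mu^{\otimes J}$.* A *pattern* records which slots are occupied and by which times. Fix a pattern of the first $j-1$ slots, and let $S$ be its set of times. Together with $(u_1^L,\xi_1^{j-1})$, it has density
$$R^{-|S|}f_S(u_1^L,g_S)\prod_{i<j\text{ free}}b'_i(\xi_i),$$
where $f_S$ is the marginal density of $(U_1^L,g_S)$ and $g_S$ is read from the occupied slots. This holds because the factors $b'_i$ do not involve any $g_t$ with $t\notin S$.

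Occupying slot $j$ by $t\notin S$ multiplies this density by $p_t[U_1^L,g_S](\xi_j)/R$. Leaving the slot free multiplies it by $b'_j(\xi_j)$. These multipliers sum to one. By induction on $j$, the sum over all patterns is $P(u_1^L)$.

*Step 2: definition of $w$.* Restrict $\mathbb M$ to the event that every $t\in[L]$ occupies some slot $j_t$. The marginal density of $(U_1^L,\xi_1^J)$ is then
$$w\triangleq R^{-L}\sum_{j_1,\dots,j_L\text{ distinct}}f(u_1^L,\xi_{j_1},\dots,\xi_{j_L})\prod_{j\text{ free}}\Big(1-\frac1R\sum_{t:\,j_t>j}p_t[\mathsf V_{[t-1]}](\xi_j)\Big).$$
In each term $g_t=\xi_{j_t}$, and terms with $f=0$ are zero. By (4) and (5), this expression depends only on $u_1^L$, $\rho$, and the matrices $G(\xi_j)$.

*Step 3: $\mathbb M$ is close to $\mathbb M'$.* Put $\tilde b_j=\max\{b_j,1/2\}$ and $c_j=\tilde b_j/\int\tilde b_j\,d\mu$, and define $c'_j$ likewise. We have $b_j\ge1-p/K$ for some $p\in\mathcal D$. Lemma 3 therefore gives
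$$\|\tilde b_j-b_j\|_1\le\int\Big(\frac pK-\frac12\Big)_+d\mu\le\frac2K\int e^{p/2-K/4}d\mu\le e^{-K/4}.$$
It follows that $\|c_j-b_j/\alpha_j\|_1\le3e^{-K/4}$. Replacing every $b_j/\alpha_j$ by $c_j$ thus changes the product density by at most
$$\zeta\triangleq\exp(3Je^{-K/4})-1$$
in $L^1$. The same holds for the primed quantities.

Since $1/2\le\tilde b_j,\tilde b'_j\le1$, we have $c'_j\ge1/2$ and
$$\|c_j-c'_j\|\le6\|b_j-b'_j\|=6\|\Gamma(S_j)\|/R.$$
Bounding relative entropy by $\chi^2$-divergence gives $D(c_j\|c'_j)\le72\|\Gamma(S_j)\|^2/R^2$. Apply Pinsker's inequality to the product densities, and average over $\mathsf V_{[L]}$ and the labels. By Jensen's inequality and Proposition 4,
$$\|\mathbb M-\mathbb M'\|_1\le2\zeta+72\,\nu\sqrt{(\log d)/K}.$$
The part of $\mathbb M$ discarded in Step 2 has norm at most $(1+\zeta)Le^{-J/R}$.

Take $K=\lceil C'_\delta\nu^2\log d\rceil$ and $J=R\lceil\log(8L/\delta)\rceil$. If $C'_\delta$ is large enough, these errors sum to at most $\delta$ for all $d$ and $L$. Taking marginals cannot increase the norm, so Steps 1 and 2 give the claim. $\square$

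### D. The Number of Distinguishable Block Laws

**Theorem 6.** *Suppose that $M$ block laws of instruments on $\mathbb C^d$, with arbitrary initial states, have pairwise $L^1$ distance greater than $1/16$. Then*
$$\log M\le C\,d^2\min\{L,d^2\}\log^5(dL).$$

*Proof.* We first prove the bound with $L$ in place of the minimum. With $\eta=1/(256L)$, replace each instrument by
$$(1-\eta)\mathcal M^u+\frac{\eta}{|\mathcal U|}\operatorname{tr}(\cdot)\frac Id .$$
This moves its block law by at most $2L\eta=1/128$. Replace each initial state by a nearest state in a fixed $1/128$-net of size at most $257^{d^2}$. The new laws are more than $1/32$ apart, and at least $M/257^{d^2}$ of them have the same initial state $\rho$.

For each of these laws $P_i$, let $\mathcal G_i$ be the set of matrix tuples $\mathbf G\in(\mathbb C^m)^J$ with
$$\|w(\cdot\,;\rho,\mathbf G)-P_i\|_1\le1/64.$$
Here $w$ comes from Proposition 5 with $\delta=1/128$. The sets $\mathcal G_i$ are disjoint. By Markov's inequality, the sampled matrices of instrument $i$ lie in $\mathcal G_i$ with probability at least $1/2$.

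The vector $G(\xi)\in\mathbb C^m$ is complex Gaussian. Its covariance is the direct sum of the Choi matrices of the instrument, which has trace $d$ and is at least $\frac{\eta}{|\mathcal U|d}I$. Its density is therefore at most $(|\mathcal U|d^2/\eta)^m$ times that of the Gaussian with covariance $dI$.

Under $J$ independent copies of this reference Gaussian, each $\mathcal G_i$ thus has probability at least $\frac12(|\mathcal U|d^2/\eta)^{-mJ}$. Disjointness gives
$$\log M\le Cd^2J\log(dL)\le Cd^2L\log^5(dL).$$

For the other bound, suppose that the Choi matrices of two instruments differ by at most $1/(32L)$ in total trace norm, and their initial states by at most $1/32$. Telescoping shows that the block laws differ by at most $1/16$. The Choi matrices lie in a ball of radius $d$ in a real space of dimension $|\mathcal U|d^4$. A volumetric covering gives $\log M\le Cd^4\log(dL)$. $\square$

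## IV. Auxiliary Channels and their Construction

Choose a maximal family $(W_i,\rho_i)_{i\in[M]}$ of $d$-dimensional CC-QSCs and initial states whose block laws are more than $1/16$ apart. We call it the *net*. Every block law of a $d$-dimensional CC-QSC is within $1/16$ of a member, and Theorem 6 bounds $M$.

### A. From Block Laws to the Difference Function

Closeness in $L^1$ does not control relative entropy. We handle this by letting the auxiliary channel restart whenever it predicts badly.

For a CC-QSC $W'$ of dimension $d'$, its *smoothing* is the CC-QSC
$$\Big(1-\frac1L\Big)\mathcal N'^{\,y|x}+\frac1{L|\mathcal Y|}\operatorname{tr}(\cdot)\frac I{d'}$$
with initial state $I/d'$. It is indecomposable. Define
$$\mathcal B(W,W')\triangleq\big\{u_1^L:\ P^*_W(u_1^t)>32\,d'P^*_{W'}(u_1^t)\text{ for some }t\le L\big\}. \tag{7}$$

**Lemma 7.** *If the block laws of $(W,\rho)$ and $(W',\rho')$ are within $\delta$ in $L^1$, then $P_{W,\rho}(\mathcal B(W,W'))\le\delta+1/16$.*

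*Proof.* Write $P=P_{W,\rho}$ and $P'=P_{W',\rho'}$. Let $\mathcal E_1$ be the event that $P'<P/2$ on some prefix. Partitioning by the first such prefix gives $P'(\mathcal E_1)\le P(\mathcal E_1)/2$. Since $P(\mathcal E_1)-P'(\mathcal E_1)\le\delta/2$, we get $P(\mathcal E_1)\le\delta$.

Let $\mathcal E_2$ be the event that $P^*_W>16P$ on some prefix. The same partitioning gives $P(\mathcal E_2)\le1/16$. Outside both events, every prefix satisfies $P^*_W\le32P'\le32d'P^*_{W'}$, by (2). $\square$

**Lemma 8.** *Let $s\ge0$ be an integer. Suppose that $P_{W,\Phi^s(\rho)}(\mathcal B(W,W'))\le1/2$ for every state $\rho$. Then, for every initial state of $W$ and every $N$, the smoothing of $W'$ satisfies*
$$N\Delta^{(N)}\le C\,(1+N/L)(s+1)\log(dd'L).$$

*Proof.* Divide the true input/output sequence into rounds. A round first *skips* $s$ symbols. Let $v_1^L$ be the next $L$ symbols. Let $t$ be the first index at which the inequality in (7) holds for $v_1^t$, with $t=L$ if there is none. Then $v_1^{t-1}$ is the *run* of this round, $v_t$ is skipped, and the round ends. The ends of the rounds are stopping times.

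Let $n_{\mathrm r}$ be the number of rounds that begin by time $N$. Each round has $t=L$ with conditional probability at least $1/2$. At most $1+N/L$ such rounds begin by time $N$. Hence $\mathbb E\,n_{\mathrm r}\le2(1+N/L)$.

Truncate the sequence at time $N$. In the expansion of the auxiliary likelihood, keep the term that restarts at exactly the skipped symbols. This gives
$$\hat P(u_1^N)\ge\Big(1-\frac1L\Big)^N\prod_{t\text{ skipped}}\frac{Q(x_t)}{L|\mathcal Y|}\prod_{\text{runs }v}P^*_{W'}(v).$$
For the true channel, (2) gives
$$P(u_1^N)\le\prod_{t\text{ skipped}}Q(x_t)\prod_{\text{runs }v}d\,P^*_W(v).$$
Every run, including a truncated one, satisfies $P^*_W(v)\le32d'P^*_{W'}(v)$. Therefore
$$\log\frac{P(u_1^N)}{\hat P(u_1^N)}\le\frac{2N}L+n_{\mathrm r}\big((s+1)\log(L|\mathcal Y|)+\log(32dd')\big).$$
Taking expectations proves the lemma. $\square$

### B. An Auxiliary Channel that Needs No Training

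**Theorem 9.** *There is an indecomposable auxiliary CC-QSC of dimension $\hat d$, with*
$$\log\hat d\le C\,B\log^7(d/\varepsilon),$$
*such that $\limsup_N\Delta^{(N)}\le\varepsilon$ for every CC-QSC of dimension $d$ and every initial state. In particular, $(0,\hat d)$ is $\varepsilon$-sufficient for this class.*

*Proof.* Fix a true channel $W$. For $i\in[M]$, define the operator $0\le E_i\le I$ by
$$\operatorname{tr}(\rho E_i)=P_{W,\rho}(\mathcal B(W,W_i)).$$
By Lemma 7, for every state $\rho$ there is an $i$ with $\operatorname{tr}(\rho E_i)\le1/8$.

Let $k=\lceil4\log d\rceil$. Choose $i_1,\dots,i_k$ successively, obtaining $i_j$ from the state proportional to $e^{H_{j-1}}$, where $H_j=E_{i_1}+\dots+E_{i_j}$ and $H_0=0$. The Golden–Thompson inequality $\operatorname{tr}e^{H+E}\le\operatorname{tr}(e^He^E)$ and the bound $e^{E_i}\le I+2E_i$ give $\operatorname{tr}e^{H_j}\le\frac54\operatorname{tr}e^{H_{j-1}}$. Hence
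$$H_k\le(\log d+k/4)I\le(k/2)I.$$

Let $W'$ be the direct sum of $W_{i_1},\dots,W_{i_k}$, which measures the summand and then applies the corresponding channel. It has dimension $d'=kd$, and $d'P^*_{W'}=d\sum_jP^*_{W_{i_j}}$. Thus $\mathcal B(W,W')$ is contained in every $\mathcal B(W,W_{i_j})$. For every state $\rho$, it follows that
$$P_{W,\rho}(\mathcal B(W,W'))\le\operatorname{tr}(\rho H_k)/k\le1/2 .$$
Lemma 8 therefore applies with $s=0$.

There are at most $M^k$ possible channels $W'$. Take the direct sum of all their smoothings, and smooth it once more. The result does not depend on $W$. Its likelihood is at least $(1-1/L)^NM^{-k}$ times that of each summand. Consequently,
$$N\Delta^{(N)}\le k\log M+C(1+N/L)\log(dL),\qquad\hat d=kdM^k. \tag{8}$$
Take $L$ to be the least power of two above $C\varepsilon^{-1}\log(d/\varepsilon)$, with $C$ large enough, and apply Theorem 6. $\square$

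### C. Learning a Small Auxiliary Channel

We now assume a known bound $\tau$ on the mixing time, so that well-separated blocks of one training sequence are nearly independent. Let $P_i$ be the block law of $(W_i,\rho_i)$.

**Algorithm 10** (Selecting an auxiliary channel).

1. Let $L$ be the least power of two above $C(\tau/\varepsilon)\log(d\tau/\varepsilon)$, and let $n_0=\lceil C\log(2M)\rceil$.
2. Drive the channel with i.i.d. inputs from $Q$. Record $n_0$ blocks of length $L$, discarding $\tau\lceil\log_2(20n_0)\rceil$ symbols before each block.
3. Let $P_{\mathrm{emp}}$ be the empirical law of the blocks. Choose $i$ to minimize $\max_A|P_i(A)-P_{\mathrm{emp}}(A)|$, where $A$ ranges over the sets $\{P_j>P_{j'}\}$ with $j,j'\in[M]$.
4. Output the smoothing of $W_i$.

**Theorem 11.** *Let the true channel have dimension $d$ and mixing time at most $\tau$. With large enough constants, Algorithm 10 uses*
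$$n\le C\,\tau^2\,\frac B\varepsilon\,\log^7(d\tau/\varepsilon)$$
*symbols. With probability at least $0.9$, its output satisfies $\limsup_N\Delta^{(N)}\le\varepsilon$. In particular, $(n,d)$ is $\varepsilon$-sufficient for this class.*

*Proof.* Let $P$ be the block law of $(W,\pi)$. By the choice of the gaps, the recorded blocks are within total variation distance $1/20$ of $n_0$ independent samples from $P$.

For independent samples, Hoeffding's inequality and a union bound show that $|P(A)-P_{\mathrm{emp}}(A)|\le1/64$ for all sets in Step 3, with probability at least $19/20$. Suppose that this event holds, and let $j$ satisfy $\|P_j-P\|_1\le1/16$. The objective in Step 3 is at most $3/64$ at $j$, and hence also at the selected index $i$. Evaluating both at $A=\{P_i>P_j\}$ gives $\|P_i-P_j\|_1\le3/16$. Thus $\|P_i-P\|_1\le1/4$.

Lemma 7 now gives $P(\mathcal B(W,W_i))\le5/16$. Replacing $\pi$ by $\Phi^{3\tau}(\rho)$ increases this probability by at most $1/8$. Lemma 8 with $s=3\tau$ yields
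$$\limsup_N\Delta^{(N)}\le C\tau\log(dL)/L\le\varepsilon.$$
Each gap has length at most $CL$, so $n\le Cn_0L$. Theorem 6 gives the stated bound. $\square$

If the true channel is known to be an FSMC with $d$ states, counting parameters gives a net with $\log M\le Cd^2\log(dL)$. Theorems 9 and 11 then hold with $d^2$ in place of $B$. The next section shows that this improvement fails for quantum memory.

## V. Example: Channels that Force the Trade-off

Throughout this section, $\mathcal X=\mathcal Y=\{0,1\}$ and $Q$ is uniform. Our channels have the form $Y_t=X_t\oplus Z_t$, where the memory emits the noise $Z_t$ independently of the inputs.

### A. Construction

Let $k$ be the largest integer with $17k2^k+1\le d$, and put
$$q=2^k,\qquad h=q/2,\qquad\ell=17k.$$
For large $d$, we have $h\ge cd/\log d$ and $\ell\le17\log_2d$.

Fix an integer $1\le r\le h^2$ and a number $0<\delta\le1$. Let $A_1,\dots,A_r$ be real orthogonal $h\times h$ matrices with $\operatorname{tr}(A_i^{\mathsf T}A_j)=0$ for $i\ne j$. Distinct tensor products of the real matrices $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$ have this property.

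The unknown parameter is $\theta=(\Theta_1,\dots,\Theta_r)\in\mathrm O(h)^r$. It determines the quantum channel on $\mathbb C^q$
$$\Lambda_\theta(\omega)\triangleq(1-\delta)\operatorname{tr}(\omega)\frac Iq+\frac\delta r\sum_{j=1}^rO_j\,\omega\,O_j^{\mathsf T},\qquad O_j\triangleq A_j\oplus\Theta_j .$$

Index the standard basis of $\mathbb C^q$ by $\mathbb F_q$. For $a\in\mathbb F_q^8\cong\{0,1\}^{8k}$, let $D_a$ be the diagonal matrix with entries
$$(-1)^{\mathrm{Tr}(a_0+a_1z+\dots+a_7z^7)},\qquad z\in\mathbb F_q,$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. By polynomial interpolation, these signs are 8-wise independent and uniform when $a$ is uniform. Moreover, $D_{a+a'}=D_aD_{a'}$. Hence $D_a$ can be applied one bit of $a$ at a time, without storing $a$.

The memory is either idle, or it holds a clock value in $[\ell]$ and a register $\mathbb C^q$. Every channel use begins by measuring which case and which clock value apply.

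When idle, the memory emits $0$ and stays idle with probability $1-1/\ell$. Otherwise it emits $1$, prepares the uniform superposition in the register, and starts a *frame* of $\ell$ further uses.

1. During the first $8k$ uses, it emits fair bits $a$ and applies $D_a$. At the end of this phase it applies $\Lambda_\theta$.
2. During the next $8k$ uses, it emits fair bits $b$ and applies $D_b$. At the end of this phase it applies a Hadamard gate to each of the $k$ qubits.
3. During the last $k$ uses, it measures the qubits one at a time and emits the outcomes $e$. It then discards the register and becomes idle.

This requires dimension $\ell q+1$. Any remaining dimensions are mapped to the idle state at the start of each use. We obtain a CC-QSC $W_\theta$ of dimension $d$, which we start in the idle state.

From any state, the memory is idle after $\ell$ uses with probability at least $(1-1/\ell)^\ell\ge1/4$. Since $(3/4)^3<1/2$, the mixing time is at most $3\ell\le51\log_2d$.

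Given $\theta$, the contents $(a,b,e)$ of the frames are i.i.d. The clock process is independent of $\theta$ and of these contents.

### B. The Information Carried by the Noise

Let $p_\theta$ be the density of one frame with respect to the uniform law on $\{0,1\}^\ell$, and put
$$\beta\triangleq\delta^2/r,\qquad V\triangleq rh^2 .$$
The next two lemmas show that one frame reveals $O(\beta)$ nats about $\theta$, while $O(V/\beta)$ frames reveal $\Omega(V)$ nats.

**Lemma 12.** *There is an absolute constant $c_1\in(0,1)$ such that the following hold.*

1. *For Haar-distributed $\theta$, we have $\mathbb E\|p_\theta-1\|_2^2\le5\beta$.*
2. *For every $\theta$ and Haar-distributed $\theta'$, with probability at least $1-e^{-V/24}$,*
$$\int\sqrt{p_\theta p_{\theta'}}\le e^{-c_1\beta}.$$

*Proof.* Let $s$ be the diagonal of $D_a$. Let $s'$ be the diagonal of $D_b$, multiplied entrywise by the signs in row $e$ of the Hadamard matrix. Then
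$$p_\theta=1-\delta+\frac\delta{rq}\sum_j(s'^{\mathsf T}O_js)^2 .$$
For uniform $(a,b,e)$, the vectors $s$ and $s'$ are independent, and each is 8-wise independent. All moments used below therefore agree with those for fully independent signs.

Put $\Omega_{vz,v'z'}=\sum_j(O_j)_{vz}(O_j)_{v'z'}$. Orthogonality of the $O_j$ gives
$$p_\theta-1=\frac\delta{rq}\sum_{v\ne v',\,z\ne z'}\Omega_{vz,v'z'}\,s'_vs'_{v'}s_zs_{z'}. \tag{9}$$
Each monomial occurs four times, so
$$\|p_\theta-1\|_2^2\le\frac{4\delta^2}{r^2q^2}\sum\Omega_{vz,v'z'}^2=\frac{4\delta^2}{r^2q^2}\sum_{i,j}\big(\operatorname{tr}O_i^{\mathsf T}O_j\big)^2,$$
where the middle sum is over all indices. The terms with $i=j$ equal $q^2$, and the others have mean one. Since $r\le q^2/4$, this proves 1).

For 2), keep only the monomials in (9) with $v,z$ in the first half of the coordinates and $v',z'$ in the second. Their coefficients are $\frac{2\delta}{rq}\sum_j(A_j)_{vz}(\Theta_j)_{v'z'}$. By the choice of the $A_j$,
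$$\|p_\theta-p_{\theta'}\|_2^2\ge\frac{\delta^2}{r^2h}\sum_j\|\Theta_j-\Theta'_j\|_{\mathrm F}^2 .$$
This is at least $\beta$ unless $\sum_j\operatorname{tr}(\Theta_j^{\mathsf T}\Theta'_j)>rh/2$.

To bound the probability of that exception, write a real standard Gaussian $h\times h$ matrix as $\Theta\Sigma$, where $\Theta$ is Haar orthogonal and independent of $\Sigma\ge0$. We have $\mathbb E\operatorname{tr}\Sigma^2=h^2$ and $\mathbb E\operatorname{tr}\Sigma^4=h^2(2h+1)\le3h^3$. Invariance and Hölder's inequality give $\mathbb E\Sigma=\kappa I$ with $\kappa^2\ge h/3$. By Jensen's inequality,
$$\mathbb E\,e^{\lambda\operatorname{tr}\Theta}\le\mathbb E\,e^{(\lambda/\kappa)\operatorname{tr}(\Theta\Sigma)}\le e^{3\lambda^2/2}.$$
A Chernoff bound shows that the exception has probability at most $e^{-rh^2/24}$.

Finally, Bonami's lemma [19] states that a polynomial $\phi$ of degree at most four in independent uniform signs satisfies $\mathbb E\phi^4\le9^4(\mathbb E\phi^2)^2$. Outside the exception, (1) thus gives $\|p_\theta-p_{\theta'}\|_1\ge\sqrt\beta/81$. Now use $\int\sqrt{pp'}\le\exp(-\|p-p'\|_1^2/8)$. $\square$

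Put
$$F\triangleq\lceil V/(c_1\beta)\rceil,\qquad T\triangleq6\ell F\le12\,\ell V/(c_1\beta). \tag{10}$$

**Lemma 13.** *Suppose that $\theta$ has density at most $2$ with respect to Haar measure. Then every block $\mathbf Z$ of $T$ consecutive noise bits satisfies*
$$I(\theta;\mathbf Z)\ge V/48-\log(2\ell+2).$$

*Proof.* Let $\mathbf F$ consist of $F$ frames, and let $\theta'$ be an independent copy of $\theta$. As in [17], use the variational lower bound on mutual information with the square root of the likelihood, and then Jensen's inequality:
$$I(\theta;\mathbf F)\ge\mathbb E\log\frac{\sqrt{p_\theta^{\otimes F}(\mathbf F)}}{\mathbb E_{\theta'}\sqrt{p_{\theta'}^{\otimes F}(\mathbf F)}}\ge-\mathbb E_\theta\log\mathbb E_{\theta'}\Big(\int\sqrt{p_\theta p_{\theta'}}\Big)^F.$$
By Lemma 12, the inner expectation is at most $2e^{-V/24}+e^{-V}$. Hence $I(\theta;\mathbf F)\ge V/24-\log4$.

From any clock value, the expected time needed to complete $F$ new frames is at most $\ell+2\ell F\le T/2$. The block therefore contains $F$ complete frames with probability at least $1/2$. This event depends only on the clock process.

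The block and its initial clock value determine both this event and the contents of those frames. Together they thus carry at least $\frac12I(\theta;\mathbf F)$ nats about $\theta$. Omitting the clock value, which takes $\ell+1$ values including idle, costs at most $\log(\ell+1)$. $\square$

### C. The Lower Bound

**Theorem 14.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\varepsilon\le c/\log d$, and let $Q$ be uniform. If $(n,\hat d)$ is $\varepsilon$-sufficient for the binary CC-QSCs of dimension $d$ and mixing time at most $51\log_2d$, then*
$$\log\hat d+\varepsilon n\ge\frac{c\,B}{\log^4d}.$$

*Proof.* Draw $\theta$ from Haar measure and run the procedure on $W_\theta$. The parameters $r$ and $\delta$ are fixed at the end.

*Information gained in training.* Even with adaptive inputs, the output $\hat W$ is a function of the procedure's own randomness and the first $n$ noise bits. These bits depend on $\theta$ only through the first $\lceil n/\ell\rceil$ frames. Bounding relative entropy by $\chi^2$-divergence and using Lemma 12 gives
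$$I(\theta;\hat W)\le5\beta(n/\ell+1).$$

Choose a multiple $N$ of $T$ so large that the event
$$\mathcal E\triangleq\{\mathrm I^{(N)}-\underline{\mathrm I}^{(N)}\le2\varepsilon\}$$
has probability at least $1/2$. This event is determined by $(\theta,\hat W)$. From now on, all expectations and information quantities are conditional on $\mathcal E$. The density of $\theta$ is then at most $2$. Conditioning on a binary variable increases mutual information by at most $\log2$ on average, so now
$$I(\theta;\hat W)\le10\beta(n/\ell+1)+2\log2. \tag{11}$$

*Information carried by the auxiliary memory.* Consider a fresh run of length $N$, and split its noise into blocks $\mathbf Z_1,\dots,\mathbf Z_{N/T}$. The output $Y_1^N$ is uniform and independent of $(\theta,\hat W,Z_1^N)$. Moreover, the true conditional probability $P(x_1^N|y_1^N)$ is the probability of the noise word $x_1^N\oplus y_1^N$.

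Fix $\hat W$ and $y_1^N$, and regard $\hat V(\cdot|y_1^N)$ as a law of the noise word. Its conditional law for block $i$, given the earlier blocks, has the form
$$\mathbf z\longmapsto\frac{\operatorname{tr}(\omega E_{\mathbf z})}{\operatorname{tr}(\omega E)},\qquad E=\sum_{\mathbf z}E_{\mathbf z}.$$
Here $\omega\ge0$ is the unnormalized auxiliary state after the earlier blocks. The operator $E_{\mathbf z}\ge0$ is obtained by applying the adjoint maps of block $i$ and the later blocks to the identity, and summing over the later inputs. It does not depend on the earlier noise.

Taking inverses on the support of $E$, put
$$\psi_i(\mathbf z)\triangleq\hat d^{-1}\operatorname{tr}(E^{-1/2}E_{\mathbf z}E^{-1/2}).$$
Then $\sum_{\mathbf z}\psi_i(\mathbf z)\le1$ and $E_{\mathbf z}\le\hat d\,\psi_i(\mathbf z)E$. So the conditional law is at most $\hat d\,\psi_i$, where $\psi_i$ depends only on $(\hat W,y_1^N)$.

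By (3), subadditivity of entropy, and the fact that cross-entropy is at least entropy,
$$2\varepsilon N\ge\sum_{i=1}^{N/T}\big(H(\mathbf Z_i|\hat W)-\log\hat d-H(\mathbf Z_i|\theta)\big).$$
The variables $\hat W,\theta,\mathbf Z_i$ form a Markov chain, so
$$H(\mathbf Z_i|\hat W)-H(\mathbf Z_i|\theta)\ge I(\theta;\mathbf Z_i)-I(\theta;\hat W).$$
Lemma 13, inequality (11), and $\beta\le1$ now give
$$\log\hat d+10\beta n/\ell\ge V/48-2\varepsilon T-\log(\ell+1)-13. \tag{12}$$

*Choice of parameters.* Take $\beta=C_1\varepsilon\ell$ with $C_1=2304/c_1$. By (10), $2\varepsilon T\le V/96$. The assumption on $\varepsilon$ ensures $\beta\le1$, so this value of $\beta$ is realized by
$$r=\min\{h^2,\lfloor1/\beta\rfloor\},\qquad\delta=\sqrt{\beta r}.$$
Since $V\ge h^2$, the right-hand side of (12) is at least $V/200$ for large $d$. Thus
$$\log\hat d+10C_1\varepsilon n\ge V/200.$$
Finally, $V=rh^2\ge cB/\log^4d$. $\square$

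Theorem 14 places no restriction on running time. It applies to the gradient-descent algorithm of [1], and to any other data-driven choice of an auxiliary CC-QSC or FSMC.

The same example also determines the redundancy of the class, up to logarithmic factors.

**Corollary 15.** *For binary alphabets and uniform $Q$, let*
$$\mathrm{Red}(d,N)\triangleq\inf_{\hat P}\sup_{W,\rho}D(P_{W,\rho}\|\hat P),$$
*where $\hat P$ ranges over all pmfs on $\mathcal U^N$ and $W$ over all CC-QSCs of dimension $d$. For all sufficiently large $d$ and all $N\ge d^2$,*
$$\frac{c\min\{d\sqrt N,d^4\}}{\log^4d}\le\mathrm{Red}(d,N)\le C\min\{d\sqrt N,d^4\}\log^6(dN).$$

*Proof.* For the upper bound, apply (8) and Theorem 6 twice, taking $L$ to be the least power of two exceeding $\sqrt N/d$ and $N$, respectively.

For the lower bound, take $\delta=1$ and $r=\min\{h^2,\lfloor c_2\sqrt{N/\ell}/h\rfloor\}$, where $c_2=\sqrt{c_1/12}$. Since $N\ge d^2\ge4\ell^2h^2$, we have $r\ge1$ for large $d$. By (10), $T\le N$. The redundancy is at least $I(\theta;Z_1^N)$ for Haar-distributed $\theta$, and Lemma 13 gives the claim. $\square$

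## VI. Conclusion

We have studied the resources needed to bring the auxiliary-channel lower bound of [1] within $\varepsilon$ of the information rate. For binary channels with uniform inputs and logarithmic mixing time, large $d$, and $\varepsilon\le c/\log d$, the quantity $\log\hat d+\varepsilon n$ must be of order at least $d^2\min\{1/\varepsilon,d^2\}$, up to logarithmic factors. This order is reached both by auxiliary memory alone and by training an auxiliary channel of dimension $d$.

We have not determined the optimal logarithmic factors or the optimal dependence of the training length on $\tau$. Algorithm 10 searches an exponentially large net, and it remains open whether minimizing the empirical difference function, as proposed in [1], achieves the same training length.
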